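# A tight bound for solving semidefinite programs via convex subproblems with small blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many solvers for a semidefinite program (SDP) of order $n$ never impose the constraint $Z\succeq0$. They solve a sequence of cheaper convex subproblems, each chosen after seeing the previous answers. The block steps of the bilinear factorization ($Z$ as $XY^\top$) are of this kind, as are proximal Newton steps, cutting planes, and iterated linear or second-order cone approximations. We determine how many subproblems are needed. Let each subproblem minimize the true objective plus any convex function described by polynomially many linear matrix inequalities of order $d$, with auxiliary variables. We prove that every randomized method that accesses the objective only in this way needs $\tilde\Omega(\sqrt{n/d})$ subproblems, and we give an algorithm that uses $\tilde O(\sqrt{n/d})$. Thus arbitrary linear or second-order cone programs are no better than Newton steps, up to logarithmic factors, while blocks of order $d$ save a factor $\sqrt d$. The lower bound carries extension complexity over to adaptive methods. The algorithm rests on a concave formula that recovers an $n\times n$ log-determinant from $d\times d$ sketches.

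## 1 Introduction

We study the problem

$$f^*=\min\{f(Z)\;:\;Z\in\mathbb S_n^+,\ \operatorname{tr}Z\le1\},\tag{1}$$

where $f$ is convex and $\mathbb S_n^+$ is the cone of positive semidefinite (PSD) matrices. The trace bound fixes the scale.

The PSD constraint is the expensive part of (1). Burer and Monteiro [2003] remove it by writing $Z=XX^\top$, at the price of convexity. Hu [2018] proposed the biconvex surrogate

$$\min_{X,Y\in\mathbb R^{n\times r}}\ f(XY^\top)+\frac\gamma2\|X-Y\|_F^2,\tag{2}$$

and gave a condition on $\gamma$ under which its stationary points have $X=Y$. We extend $f$ to square matrices by evaluating it at the symmetric part. With one factor fixed, (2) is a convex problem without a PSD constraint. Alternating between the factors therefore trades one SDP for a sequence of easier convex programs. The value of this trade depends on the length of the sequence, which a statement about stationary points does not bound.

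In this paper, we find the shortest possible length. We allow any width $r$, any rule for choosing the fixed factor, and any penalty with a polynomial-size description by linear matrix inequalities (LMIs) of order at most $d$. The cases $d=1$ and $d=2$ are linear programming (LP) and second-order cone programming (SOCP). Up to logarithmic factors, the answer is $\sqrt{n/d}$ for every $1\le d\le n$.

### 1.1 Related Work

Interior-point methods take $O(\sqrt n\log(1/\epsilon))$ Newton steps [Nesterov and Nemirovski, 1994]. For a general convex $f$, proximal path-following takes the same number of steps, each minimizing $f$ plus a quadratic [Tran-Dinh et al., 2014]. Ahmadi and Hall [2017] solve a sequence of LPs or SOCPs and change basis by a Cholesky factorization. Roig-Solvas and Sznaier [2022] made this scheme globally convergent, and Kirschner and de Klerk [2023] treated larger blocks. We know of no earlier bound for such schemes that improves on $\sqrt n$. Barriers built from the constraint data give iteration counts in terms of the number of constraints [Song and Zhang, 2026]; they lie outside our model.

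Lower bounds are known for a *single* approximation of the cone. Following Braun et al. [2015], Fawzi [2021] proved that a constant-factor polyhedral approximation of the unit-trace PSD matrices has extension complexity $\exp(\Omega(\sqrt n))$. Song and Parrilo [2021] proved that $\exp(\Omega(\min\{\sqrt n,n/d\}))$ blocks of order $d$ are needed. These are the closest results to ours. As Song and Parrilo point out, they concern non-adaptive approximations. They do not exclude even a two-round method.

Our lower bound borrows from these two papers the estimate on the degree-two part of a bounded nonnegative function on the cube. Signed averages of lifted points are in the spirit of Chan et al. [2016], and rescaling PSD factors is in the spirit of Briët et al. [2015]. Hiding a random chain is the standard device of oracle lower bounds [Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016]. Our sketch formula was suggested by rank-one spherical integrals [Guionnet and Maïda, 2005], and its proof uses resolvent updates as in Silverstein and Bai [1995].

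### 1.2 Notation

$\mathbb S_n$ is the space of symmetric matrices, and $\operatorname{sym}A=(A+A^\top)/2$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with Frobenius norm $\|\cdot\|_F$ and spectral norm $\|\cdot\|_2$. Lipschitz and smoothness constants refer to $\|\cdot\|_F$. The positive and negative parts of $Z$ are $Z_+,Z_-\succeq0$. For $E\succ-I$ and $Z,W\succ0$, set

$$\varphi(E)=\operatorname{tr}E-\log\det(I+E),\qquad D(Z,W)=\varphi(W^{-1/2}ZW^{-1/2}-I).$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega$ hide logarithmic factors. Throughout, $n\ge3$.

## 2 Problem Formulation

### 2.1 Motivation

A block step of (2) minimizes $f$ exactly, so it is insensitive to the conditioning of $f$. One may hope that a better penalty makes a few such steps sufficient. This is true for the nonnegative orthant, where the constraint itself is an admissible penalty and one subproblem suffices. A lower bound must therefore use a property that separates the PSD cone from every small LP or SOCP.

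It must also restrict access to $f$. Linear programming is P-complete, so one LP built from the data of $f$ could simulate a whole polynomial-time solver. We let a method learn about $f$ only by solving its subproblems.

### 2.2 Problem Formulation

**Definition 1.** A set $\mathcal C$ has a *$(d,N)$-lift* if

$$\mathcal C=\{x:\ \exists y,\ \ L_b(x,y)\succeq0\ \text{ for }b=1,\dots,N\},$$

where each $L_b$ is an affine map into symmetric matrices of order at most $d$. A function $h$ has a $(d,N)$-lift if $h(x)=\inf\{t:(x,t)\in\mathcal C\}$ for such a set.

The coefficients and the number of auxiliary variables are unrestricted. A second-order cone of dimension $m$ has a $(2,O(m))$-lift.

**Definition 2.** A *$(d,N)$-method* works in rounds. In each round it chooses a proper function $h:\mathbb S_n\to\mathbb R\cup\{+\infty\}$ with a $(d,N)$-lift and poses the subproblem

$$\min_{Z\in\mathbb S_n}\ f(Z)+h(Z).\tag{3}$$

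It receives the infimum, the set of all minimizers, and the values and subgradients of $f$ at them. Its choices and its final output may depend arbitrarily on earlier answers and on random coins. Computation between rounds is free.

### 2.3 Contributions

1. We prove that polynomial-size subproblems with blocks of order $d$ require $\tilde\Omega(\sqrt{n/d})$ rounds (Theorem 1). A bound of $\tilde\Omega((n/d)^{1/3})$ remains when the output may have negative eigenvalues of constant total size.
2. We represent the log-determinant barrier, to a small additive error, by blocks of order $d$ on a region of Bregman radius $\Omega(d)$ (Propositions 1 and 2). Newton's quadratic model has this accuracy only at constant radius.
3. We use this representation as the penalty of a bilinear block step, and solve (1) in $\tilde O(\sqrt{n/d})$ rounds (Theorem 2).

All proofs are in Appendix A.

## 3 Proposed Algorithm

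### 3.1 A Penalty with Small Blocks

For $A\in\mathbb S_k$, define the concave function

$$\Gamma(A)=\max_{s:\ sI+A\succ0}\big\{\log\det(sI+A)-k(s-1)\big\}=\min_{Q\succ0,\ \operatorname{tr}Q=k}\big\{\langle Q,A\rangle-\log\det Q\big\}.\tag{4}$$

The two expressions agree because $\log\det B\le\langle Q,B\rangle-\log\det Q-k$, with equality at $Q=B^{-1}$. The optimal pair is determined by $Q=(sI+A)^{-1}$ and $\operatorname{tr}Q=k$.

Let $\Omega\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1/k)$ entries, and define the convex function

$$\hat\varphi(E)=\operatorname{tr}E-\mathbb E\,\Gamma(\Omega^\top E\,\Omega).$$

**Proposition 1.** *There are absolute constants $c_0,c_1\in(0,\frac12]$ and $C_0$ such that, for all $k\ge12$ and $E\in\mathbb S_n$:*

*(i) if $E\succeq-c_0I$ and $\varphi(E)\le c_1k$, then $|\hat\varphi(E)-\varphi(E)|\le C_0\,\varphi(E)/k$;*

*(ii) if $\hat\varphi(E)\le k$, then $E\succeq-8I$.*

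The error in (i) does not depend on $n$, and it stays bounded while $\varphi(E)$ grows to order $k$. Sampling the expectation gives our penalty.

**Proposition 2.** *There is an absolute constant $\theta\in(0,\frac12)$ with the following property. Fix constants $\zeta\in(0,1]$ and $\kappa_0\ge1$. For every $1\le d\le n$, there are a number $\kappa\ge\kappa_0$ with $\kappa=\Theta(d)$ and a function $p$ with a $(d,n^{O(1)})$-lift, continuous on its compact convex domain $\mathcal K\subset\mathbb S_n$, such that:*

*(i) if $E\succeq-\theta I$ and $\varphi(E)\le\kappa$, then $E\in\mathcal K$;*

*(ii) if $E\in\mathcal K$, then $E\succeq-\frac12I$ and $|p(E)+\log\det(I+E)|\le\zeta$.*

*The implied constants depend only on $\zeta$ and $\kappa_0$.*

### 3.2 The Theoretical Bound

**Theorem 1.** *Let $1\le d\le n$, $N\ge1$ and $0\le\eta\le\frac14$. Put $\ell=\log(nN)$ and*

$$K=\min\left\{\Big(\frac{n}{\ell\,(d+\ell)}\Big)^{1/2},\ \Big(\frac{n}{\eta\,\ell^2(d+\ell)}\Big)^{1/3}\right\},$$

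*where the second term is $+\infty$ if $\eta=0$. There is a distribution over coercive, $n$-Lipschitz, $n^2$-smooth convex functions $f$, each with a $(2,O(n^2))$-lift, with the following property. A $(d,N)$-method that uses at most $cK/\log^2n-1$ rounds outputs a matrix $Z\in\mathbb S_n$ satisfying*

$$\operatorname{tr}Z_-\le\eta\qquad\text{and}\qquad f(Z)\le f^*+1$$

*with probability at most $\frac14$.*

The output need not satisfy the trace bound, so the theorem also covers minimization over the whole cone.

For $\eta=0$, the idea is as follows. The objective hides a chain of $T$ matrices. Each has a negative spike of size about $T/n$, which averaging along the chain cannot remove. Each link of the chain adds positive spikes of total size about $1/T$, and the chain ends at a PSD matrix. A set with a small lift that contains most positive spikes must nearly contain most negative spikes that are about $d$ times smaller. Hence, when $T^2d\ll n$, no subproblem can reward progress along the chain, and each round reveals only $O(\log n)$ links.

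### 3.3 Our Algorithm

We keep the convex $X$-step of (2), with square factors, and measure $X-Y$ by the penalty $p$. The $Y$-step is a Cholesky factorization. The parameters $\alpha=\Theta(\sqrt{d/n})$ and $J=\Theta(\log2d)$ are fixed in Appendix A.4.

**Algorithm 1** Bilinear path-following with blocks of order $d$.

1. Set $Y=I/\sqrt n$ and $\gamma=16L$.
2. While $\gamma>\epsilon/(2n)$, replace $\gamma$ by $\gamma/(1+\alpha)$ and repeat the following $J$ times:
   - choose $X$ to minimize $f(\operatorname{sym}(XY^\top))+\gamma\,p\big(\operatorname{sym}(Y^{-1}(X-Y))\big)$ subject to $\langle X,Y\rangle\le1$;
   - replace $Y$ by the Cholesky factor of $\operatorname{sym}(XY^\top)$.
3. Return $Z=YY^\top$.

**Theorem 2.** *Let $f$ be convex and $L$-Lipschitz, let $0<\epsilon\le L$, and let $1\le d\le n$. Algorithm 1 is a $(d,n^{O(1)})$-method. It returns a feasible point of (1) with $f(Z)\le f^*+\epsilon$ after*

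$$O\Big(\sqrt{n/d}\;\log(2d)\,\log(nL/\epsilon)\Big)$$

*rounds.*

Combining Theorem 2 with Theorem 1 at $\eta=0$ gives the main result.

**Corollary 1.** *Consider $n$-Lipschitz convex objectives and an accuracy $\epsilon\in[n^{-O(1)},1]$. Let $N$ be at least a sufficiently large polynomial in $n$ and at most $\exp(\log^{O(1)}n)$. For every $1\le d\le n$, the optimal worst-case number of rounds of a $(d,N)$-method for (1) is $\sqrt{n/d}$, up to a factor $\log^{O(1)}n$.*

**Remark 1.** The Lipschitz constant is used only to start Algorithm 1. Given a positive definite feasible point within $\frac18$ of the minimum of $f/\gamma-\log\det$, the proof applies to every closed convex $f$. This includes a linear objective with affine constraints.

## 4 Applications

### 4.1 Bilinear factorization

For a fixed $Y$ of any width, the $X$-step of (2) is (3) with

$$h(Z)=\min\Big\{\tfrac\gamma2\|X-Y\|_F^2:\ \operatorname{sym}(XY^\top)=Z\Big\}.$$

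This is a convex quadratic on a subspace, so it has a $(2,O(n^2))$-lift. A gradient evaluation is (3) with $h$ the indicator of a point. An exact line search in one factor also has the form (3).

Consequently, any combination of these operations needs $\tilde\Omega(\sqrt n)$ of them in the worst case. This holds for every width, initialization, penalty schedule and extrapolation rule. Low rank does not remove the obstruction, since each hard instance has an acceptable output of rank $O(\sqrt n)$. Returning the indefinite matrix $\operatorname{sym}(XY^\top)$, with negative part of trace up to $\frac14$, still requires $\tilde\Omega(n^{1/3})$ steps.

### 4.2 Iterated approximations of the cone

Replacing $\mathbb S_n^+$ by an inner or outer approximation is (3) with $h$ an indicator function. Theorem 1 therefore covers eigenvector cutting planes, the basis pursuit of Ahmadi and Hall [2017], and their versions with larger blocks. Even LPs and SOCPs of size $\exp(n^{o(1)})$ need $n^{1/2-o(1)}$ rounds. At polynomial size, polylogarithmically many rounds suffice exactly when $d\ge n/\log^{O(1)}n$.

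### 4.3 Complexity Analysis

Our measure is the number of subproblems. Between subproblems, Algorithm 1 needs only a Cholesky factorization and a change of basis. The sketches defining $p$ are drawn once and serve every $f$. Their number is a polynomial that we have not optimized, and we do not claim a smaller arithmetic cost than that of existing solvers.

## 5 Conclusion

An SDP of order $n$ can be surrogated by about $\sqrt{n/d}$ convex subproblems with blocks of order $d$, and no method that sees the objective only through such subproblems can use substantially fewer. A bilinear block step with a sketched log-determinant penalty attains the bound.

Two questions remain. Our hard objectives are second-order cone representable, and we do not know whether quadratic objectives are equally hard. We also do not know whether the factor $\log(1/\epsilon)$ is necessary.

## A PROOFS

We use three standard facts.

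- **Hanson–Wright inequality** [Rudelson and Vershynin, 2013]. Let $x$ have independent uniform sign entries, or independent standard Gaussian entries. For a fixed matrix $B$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|x^\top Bx-\operatorname{tr}B|\le C(\|B\|_F\sqrt t+\|B\|_2\,t).$$
- **Bonami's lemma** [O'Donnell, 2014]. A polynomial $g$ of degree two in independent uniform signs satisfies $\mathbb Eg^4\le81(\mathbb Eg^2)^2$.
- **Nets.** The unit sphere of $\mathbb R^k$ has a subset of at most $9^k$ points on which $\max|x^\top Bx|\ge\frac12\|B\|_2$ for every $B\in\mathbb S_k$.

### A.1 Proof of Proposition 1

By (4), $\Gamma(0)=0$ and $\Gamma(A+aI)=\Gamma(A)+ak$. The gradient of $\Gamma$ is the optimal $Q$, so $\Gamma$ is $k$-Lipschitz. It is also $k^2$-smooth, because $-\log\det$ is $k^{-2}$-strongly convex on $\{0\prec Q\preceq kI\}$.

Let $\lambda_i$ be the eigenvalues of $E$. By rotation invariance, $\Omega^\top E\Omega$ has the law of $\sum_i\lambda_i\omega_i\omega_i^\top$, with independent $\omega_i\sim\mathcal N(0,I_k/k)$.

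**Part (ii).** We have $\hat\varphi(E)=-\mathbb E\,\Gamma\big(\sum_i\lambda_i(\omega_i\omega_i^\top-I/k)\big)$. Suppose $\lambda_1<0$. Condition on $e=\omega_1/\|\omega_1\|$, apply Jensen's inequality, and use $Q=\frac12I+\frac k2ee^\top$ in (4). This gives

$$\hat\varphi(E)\ge-\mathbb E\,\Gamma\big(\lambda_1(ee^\top-I/k)\big)\ge|\lambda_1|\,\frac{k-1}2-k\log2 .$$

Hence $\hat\varphi(E)\le k$ implies $|\lambda_1|\le8$.

**Part (i).** On $[-\frac12,\infty)$,

$$c\min\{\lambda^2,|\lambda|\}\le\lambda-\log(1+\lambda)\le C\min\{\lambda^2,|\lambda|\}.\tag{5}$$

Put $\mu_i=\lambda_i/(1+\lambda_i)\in[-1,1]$. Then $\sum_i\mu_i^2\le C\varphi(E)$ and $\lambda_i\le Ck$.

We add the terms one at a time. Fix $i$, drop the index, and set

$$A=\sum_{j<i}\lambda_j\omega_j\omega_j^\top,\qquad A'=A+\lambda\omega\omega^\top .$$

Let $(s,Q)$ be optimal in (4) for $A$, and let $q=\omega^\top Q\omega$. Then $\mathbb E[q\mid A]=1$. Define

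$$\mathcal E=\Gamma(A')-\Gamma(A)-\log(1+\lambda)-\mu(q-1).$$

It suffices to prove $\mathbb E|\mathcal E|\le C\mu^2/k$, since summing over $i$ then gives (i).

*Step 1: the matrix $Q$ is bounded with high probability.* By (5), the eigenvalues with $|\lambda_j|\le c_0$ satisfy $\sum\lambda_j^2\le Cc_1k$. Their contribution to $A$ has mean $aI$ for some scalar $a$. By the Hanson–Wright inequality with $t=4k$ and a net, it is within $C(\sqrt{c_1}+c_0)$ of $aI$ in spectral norm, with probability at least $1-2e^{-k}$. The remaining eigenvalues contribute a PSD matrix of rank at most $Cc_1k/c_0^2$.

Choose $c_0$ and then $c_1$ so that the deviation is at most $\frac18$ and the rank is at most $k/4$. Then every eigenvalue of $A$ is at least $a-\frac18$, and at least $3k/4$ of them are at most $a+\frac18$. Therefore

$$k=\operatorname{tr}Q\ge\frac{3k/4}{s+a+1/8}.$$

It follows that $s+a-\frac18\ge\frac12$, so $\|Q\|_2\le2$.

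Conditionally on any $A$ with $\|Q\|_2\le2$, the variance of $q$ is $2\operatorname{tr}Q^2/k^2\le4/k$, and $|q-1|\le\frac12$ with probability at least $1-2e^{-ck}$. Thus the event $\mathcal G=\{\|Q\|_2\le2,\ |q-1|\le\frac12\}$ has probability at least $1-Ce^{-ck}$.

*Step 2: the error on $\mathcal G$.* Here $1+\lambda q=(1+\lambda)(1+\mu(q-1))>0$, so $sI+A'\succ0$. Using the same $s$ in (4) gives

$$\Gamma(A')\ge\Gamma(A)+\log(1+\lambda q).$$

By the Sherman–Morrison formula, $\operatorname{tr}(sI+A')^{-1}=k-\chi$, where

$$\chi=\frac{\lambda\,\omega^\top Q^2\omega}{1+\lambda q},\qquad|\chi|\le6|\mu|\le k/2 .$$

Put $x=k/(k-\chi)$. Using $x(sI+A')^{-1}$ in the minimum in (4) gives

$$\Gamma(A')\le\Gamma(A)+\log(1+\lambda q)+k(x-1-\log x).$$

The last term is at most $C\mu^2/k$. Expanding $\log(1+\mu(q-1))$, we obtain $|\mathcal E|\le C\mu^2\big((q-1)^2+1/k\big)$ on $\mathcal G$. Hence $\mathbb E[|\mathcal E|\mathbf 1_{\mathcal G}]\le C\mu^2/k$.

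*Step 3: the error off $\mathcal G$.* Write

$$\mathcal E=[\Gamma(A')-\Gamma(A)-\lambda q]+[\lambda-\log(1+\lambda)]+(\lambda-\mu)(q-1).$$

Smoothness of $\Gamma$ and the bounds $q\le k\|\omega\|^2$ and $|\lambda|\le Ck|\mu|$ give

$$|\mathcal E|\le Ck^2\lambda^2(1+\|\omega\|^4)\le Ck^4\mu^2(1+\|\omega\|^4).$$

By the Cauchy–Schwarz inequality, $\mathbb E[|\mathcal E|\mathbf 1_{\mathcal G^c}]\le Ck^4e^{-ck}\mu^2\le C\mu^2/k$. ∎

### A.2 Proof of Proposition 2

Let $k=\max\{d,k_0\}$, where the constant $k_0\ge12$ is chosen below. Let $\mathcal B=\{E:|E_{ij}|\le3k\}$. This box contains every $E$ with $\varphi(E)\le k$. We first construct a finite convex function $\tilde\varphi$ with a $(d,n^{O(1)})$-lift such that

$$|\tilde\varphi-\hat\varphi|\le\zeta/2\quad\text{on }\mathcal B.\tag{6}$$

*Sampling.* The function $E\mapsto\Gamma(\Omega^\top E\Omega)$ vanishes at $0$ and is $k\|\Omega\|_F^2$-Lipschitz. Its values on $\mathcal B$ are therefore subexponential with parameter $n^{O(1)}$. Apply Bernstein's inequality on an inverse-polynomially fine net of $\mathcal B$, which has $\exp(n^{O(1)})$ points. With high probability, $m=n^{O(1)}$ independent samples satisfy $\|\Omega_j\|_F\le n^{O(1)}$ and

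$$\Big|\frac1m\sum_j\Gamma(\Omega_j^\top E\Omega_j)-\mathbb E\,\Gamma(\Omega^\top E\Omega)\Big|\le\frac\zeta4\quad\text{for all }E\in\mathcal B.$$

Fix such samples. For $E\in\mathcal B$, all arguments of $\Gamma$ in the sum have spectral norm at most some $\Lambda=n^{O(1)}$.

*Representing $\Gamma$.* We need a concave $\tilde\Gamma$ within $\zeta/4$ of $\Gamma$ on $\{\|A\|_2\le\Lambda\}$, such that $-\tilde\Gamma$ has a $(d,n^{O(1)})$-lift.

If $d<k_0$, this ball has constant dimension. Take the minimum of the tangent planes of $\Gamma$ over an inverse-polynomially fine net. This uses $n^{O(1)}$ linear inequalities.

If $d=k$, note that the optimal $Q$ in (4) has its eigenvalues in $[1/(1+2\Lambda),k]$, because its largest eigenvalue is at least $1$. Let $g(x)=\min_q(qx-1-\log q)$, where $q$ ranges over an inverse-polynomially fine grid of this interval, including its endpoints. Then $g\ge\log$. Interpolating between neighboring grid points gives

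$$g(x)\le qx-1-\log q+\zeta/(4k)$$

for every real $x$ and every $q$ in the interval. Define $\tilde\Gamma(A)=\sup_s\{\operatorname{tr}g(sI+A)-k(s-1)\}$. Applying the two bounds on $g$ in a common eigenbasis of $A$ and $Q$ gives $\Gamma\le\tilde\Gamma\le\Gamma+\zeta/4$ on the ball. The choice $q=1$ shows that $\tilde\Gamma$ is finite everywhere.

The function $g$ is an affine function minus a nonnegative combination of terms $(x-x_j)_+$. Moreover, $\operatorname{tr}B_+=\min\{\operatorname{tr}P:P\succeq0,\ P\succeq B\}$. So $-\tilde\Gamma$ has the required lift.

In both cases, $\tilde\varphi(E)=\operatorname{tr}E-\frac1m\sum_j\tilde\Gamma(\Omega_j^\top E\Omega_j)$ satisfies (6).

*The penalty.* Put $R=8/c_0$, $\theta=c_0/R$ and $\kappa_1=\frac k4\min\{c_1,\zeta/(2C_0)\}$. Take $k_0$ large enough that $\kappa_1\ge2$. Define

$$\mathcal K=\{E:\ RE\in\mathcal B,\ \tilde\varphi(RE)\le\kappa_1\}.$$

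Let $p(E)=\tilde\varphi(E)-\operatorname{tr}E$ on $\mathcal K$, and $p=+\infty$ elsewhere. By Proposition 1(i),

$$E\succeq-c_0I,\quad\varphi(E)\le4\kappa_1\quad\Longrightarrow\quad|\hat\varphi(E)-\varphi(E)|\le\zeta/2.\tag{7}$$

To prove (ii), let $E\in\mathcal K$. Then $\hat\varphi(RE)\le2\kappa_1\le k$, so Proposition 1(ii) gives $E\succeq-c_0I$. By convexity, $\hat\varphi(\sigma E)\le2\kappa_1$ for $0\le\sigma\le1$. If $\varphi(E)>4\kappa_1$, some such $\sigma$ has $\varphi(\sigma E)=4\kappa_1$, which contradicts (7). So $\varphi(E)\le4\kappa_1$, and (6) and (7) give (ii).

To prove (i), let $E\succeq-\theta I$. Then $RE\succeq-c_0I$, and (5) gives $\varphi(RE)\le C_1\varphi(E)$ for an absolute constant $C_1$. Set $\kappa=\kappa_1/(2C_1)$, and enlarge $k_0$ so that $\kappa\ge\kappa_0$. If $\varphi(E)\le\kappa$, then $RE\in\mathcal B$ and $\tilde\varphi(RE)\le\kappa_1/2+1\le\kappa_1$. ∎

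### A.3 Proof of Theorem 1

We may assume that $d\ge2$, at the cost of a constant, and that the method is deterministic, by conditioning on its coins. We may also assume $cK\ge\log^2n$, since otherwise the statement is empty. As $K\le\sqrt n$ and $c$ is small, $n$ is large. Write $\bar d=d+\ell$.

For $v\in\{\pm1\}^n$, put $S(v)=vv^\top-I$. This matrix has zero diagonal and norm at most $n$. For independent uniform sign vectors $u_1,\dots,u_s$ and a fixed $A\in\mathbb S_n$, the Hanson–Wright inequality gives

$$\Pr\Big\{\Big|\Big\langle A,\sum_{r\le s}S(u_r)\Big\rangle\Big|>C\|A\|_F(\sqrt{st}+t)\Big\}\le2e^{-t}.\tag{8}$$

#### A.3.1 Small lifts cannot separate positive from negative spikes

**Lemma 1.** *Let $\mathcal C\subset\mathbb S_n$ have a $(d,N')$-lift with $N'\le n^3N$. Suppose that $\Pr\{S(v)\in\mathcal C\}\ge0.999$ for uniform $v$. Let $1\le s\le n$ and*

$$0\le\xi\le\frac{c_2}{\ell\,(\sqrt{s\bar d}+\bar d)},$$

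*where $c_2$ is a small absolute constant. With probability at least $1-n^{-30}$, the matrix $\Xi=-\xi\sum_{r\le s}S(u_r)$ is within Frobenius distance $1$ of $\mathcal C$.*

*Proof.* We write a point near $\Xi$ as a signed average of points of $\mathcal C$. We then show that the same average of their lifts satisfies every LMI.

*Step 1: the signed average.* Let $\mu$ be the law of $S=S(v)$ conditioned on $S\in\mathcal C$. Let $\bar S$ be its mean, and $\Sigma$ its covariance operator on the symmetric matrices with zero diagonal.

For such a matrix $A$ of unit norm, $x=\langle A,S(v)\rangle$ has $\mathbb Ex=0$, $\mathbb Ex^2=2$ and $\mathbb Ex^4\le18^2$. By the Cauchy–Schwarz inequality, $|\mathbb E_\mu x|\le0.05$ and $\mathbb E_\mu x^2\ge2-18\sqrt{0.001}>1.4$. Hence $\|\bar S\|_F\le0.05$ and $\Sigma\succeq\mathrm{Id}$. The weight

$$\omega(S)=1+\langle\Sigma^{-1}\Xi,\ S-\bar S\rangle$$

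satisfies $\mathbb E_\mu\omega=1$ and $\mathbb E_\mu[\omega S]=\bar S+\Xi$.

*Step 2: regularizing the blocks.* For each $S$ in the finite support of $\mu$, fix $y(S)$ with $U_b(S):=L_b(S,y(S))\succeq0$ for all $b$. For each $b$, let $\nu_b$ be a probability measure on this support that maximizes the determinant of $\mathbb E_{\nu_b}U_b$ on the sum of the ranges of the $U_b(S)$. First-order optimality gives $\operatorname{tr}\big((\mathbb E_{\nu_b}U_b)^{-1}U_b(S)\big)\le d$ on that subspace, as in Kiefer and Wolfowitz [1960]. So $U_b(S)\preceq d\,\mathbb E_{\nu_b}U_b$.

Let $\nu$ be the average of the $\nu_b$, let $\tau=1/(4n^2)$, and put $\bar U_b=\mathbb E_\mu U_b+\tau\mathbb E_\nu U_b$. Then

$$U_b(S)\preceq(dN'/\tau)\,\bar U_b .\tag{9}$$

Average the lifted points $(S,y(S))$ against the signed measure $(\omega\mu+\tau\nu)/(1+\tau)$, which has total mass one. The resulting point has first coordinate

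$$\frac{\bar S+\Xi+\tau\mathbb E_\nu S}{1+\tau}.$$

This is within $0.05+\tau(n+sn)\le1$ of $\Xi$. At the resulting point, $(1+\tau)L_b=\bar U_b+\Delta_b$, where $\Delta_b=\mathbb E_\mu[(\omega-1)U_b]$. It remains to show $\bar U_b+\Delta_b\succeq0$ for all $b$.

*Step 3: the LMIs hold.* By (9), we may work on the range of $\bar U_b$. Fix $x$ with $x^\top\bar U_bx=1$, and let $\rho(S)=x^\top U_b(S)x$. Then $0\le\rho\le dN'/\tau$ and $\mathbb E_\mu\rho\le1$. For $A$ of unit norm, (8) with $s=1$ gives

$$\mathbb E_\mu\big[\rho\,|\langle A,S\rangle|\big]\le C\ell+\frac{dN'n}\tau\,\mu\{|\langle A,S\rangle|>C\ell\}\le C\ell+1,$$

because $dN'n/\tau\le e^{9\ell}$. Thus $B=\mathbb E_\mu[\rho\,(S-\bar S)]$ has $\|B\|_F\le C\ell$.

Now $x^\top\Delta_bx=\langle\Sigma^{-1}B,\Xi\rangle$, and $\Sigma^{-1}B$ does not depend on $\Xi$. Apply (8) with $t=40\bar d$. If $c_2$ is small, then $|x^\top\Delta_bx|\le\frac12$ except with probability $2e^{-40\bar d}$. A union bound over the $N'$ blocks, with a net of at most $9^d$ vectors for each, gives $\Delta_b\succeq-\bar U_b$ for all $b$ with probability at least $1-n^{-30}$. ∎

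#### A.3.2 The hard objective

Let $c_3$ be a small absolute constant, and take the constant $c$ of the theorem much smaller than $c_3$. Set

$$T=\Big\lfloor\frac{c_3K}{\log n}\Big\rfloor,\qquad q=\lceil30000\log n\rceil,\qquad s=\Big\lfloor\frac{\eta n}T\Big\rfloor+1,$$

$$\alpha=\frac1{nqT},\qquad\beta=\frac{30T}{n^2},\qquad M=\frac n{\sqrt{sT}},\qquad\delta=\frac1{10T}.$$

Then $T\le\sqrt n$, $T$ is at least a large multiple of $\log n$, and $\eta n<sT\le n/2$. Also,

$$\frac{3\beta}\alpha\,\ell\,\big(\sqrt{s\bar d}+\bar d\big)\le90q\left(\frac{2T^2\ell\bar d}n+\Big(\frac{T^3\eta\ell^2\bar d}n\Big)^{1/2}\right)\le c_2\tag{10}$$

by the definition of $K$, if $c_3$ is small.

With independent uniform sign vectors, define

$$P_j=\alpha\sum_{r\le q}S(v_{j,r})\quad(1\le j\le T),\qquad R_j=-\beta\sum_{r\le s}S(u_{j,r})\quad(0\le j<T),$$

and let $R_T=0$. We call the sign vectors with first index $j$ the *$j$-th piece*. Put

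$$z_j=\frac In+\sum_{i=1}^jP_i+R_j\qquad(0\le j\le T).$$

Each $z_j-R_j$ is PSD with trace one. In particular, $z_T=\alpha\sum_{j,r}v_{j,r}v_{j,r}^\top$ is feasible and has rank at most $qT$. All of $P_j,R_j,z_j$ have norm at most $16$.

Let $\mathcal P_J$ be the set of probability vectors $\lambda=(\lambda_0,\dots,\lambda_T)$ supported on $\{0,\dots,J\}$. Write

$$z(\lambda)=\sum_j\lambda_jz_j,\qquad\pi(\lambda)=\frac1T\sum_jj\lambda_j,\qquad\psi(B)=\sqrt{1+M^2\|B\|_F^2}-1 .$$

Define

$$f_J(Z)=\min_{\lambda\in\mathcal P_J}\big\{\psi(Z-z(\lambda))+\pi(\lambda)\big\},\qquad f=f_T.$$

The function $\psi$ is $M$-Lipschitz and $M^2$-smooth. A finite infimal convolution of a convex function with $\psi$ is convex and inherits both properties. For smoothness, note that subtracting $\frac{M^2}2\|\cdot\|_F^2$ leaves an infimum of concave functions. Thus $f$ has the properties stated in the theorem, and $0\le f^*\le f(z_T)\le1$.

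We record one consequence of (8) and (10). Let $B$ be one of $R_j$, $P_j$ or $P_j-\alpha S(v_{j,r})$. If $A$ is independent of $B$ and $\|A\|_F\le M$, then

$$\Pr\{|\langle A,B\rangle|>\delta\}\le n^{-30}.\tag{11}$$

Indeed, for $t=31\log n$ the threshold in (8) is at most $CM\alpha q=C/(T\sqrt{sT})$, which is below $\delta$ because $T$ is large. Likewise, $M\alpha\le\delta$.

#### A.3.3 One round reveals few pieces

Let $w=\lceil6\log_2n\rceil+1$.

**Lemma 2.** *Suppose that the query $h$ is determined by the pieces $0,\dots,j$, where $j+w\le T-1$. With probability at least $1-n^{-2}$, the answers to $h$ for $f$ and for $f_{j+w}$ are identical.*

*Proof.* Let $\tilde h(z)=\inf_Z\{h(Z)+\psi(Z-z)\}$. If $\tilde h\equiv-\infty$, both answers report the infimum $-\infty$ and no minimizer. Otherwise $\tilde h$ is finite, convex, $M$-Lipschitz and $M^2$-smooth. With $H(\lambda)=\tilde h(z(\lambda))+\pi(\lambda)$, we have

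$$\inf(f_J+h)=\min_{\mathcal P_J}H .$$

It suffices to show that every minimizer of $H$ on $\mathcal P_T$ lies in $\mathcal P_{j+w}$. The two infima then agree. If $Z$ minimizes $f+h$, then a $\lambda$ attaining $f(Z)$ minimizes $H$, so $f_{j+w}(Z)=f(Z)$. Since $f_{j+w}\ge f$, the two subproblems have the same minimizers, and the values and gradients agree there.

For $\lambda\in\mathcal P_T$, write $\Lambda_i=\sum_{m\ge i}\lambda_m$.

*Step 1: the good events.* Fix $i$ with $j<i<j+w$. For $a\in[0,1]$, define

$$g_a(y)=\min\Big\{\tilde h\Big(\sum_{m<i}\lambda_mz_m+a(z_i-R_i)+y\Big)+\frac1T\Big(\sum_{m<i}m\lambda_m+ia\Big)\Big\},$$

where the minimum is over $\lambda_0,\dots,\lambda_{i-1}\ge0$ with sum $1-a$. This function is convex and $M$-Lipschitz in $y$, and $Cn$-Lipschitz in $a$. It is independent of $R_i$ and of all pieces after the $i$-th. Directly from the definitions,

$$\min_{\mathcal P_T}H\le g_a(aR_i),\tag{12}$$

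$$H(\lambda)\ge g_{\Lambda_i}\Big(\sum_{m\ge i}\lambda_mR_m+\sum_{m>i}\Lambda_mP_m\Big)+10\delta\sum_{m>i}\Lambda_m .\tag{13}$$

Fix multiples $a,b$ of $n^{-9}$ with $0<a/3\le b\le a\le1$, and condition on the data defining $g_a$. Let $t$ be the least number such that

$$\Pr\nolimits_v\{g_a(b\alpha S(v))\le t\}\ge0.999 .$$

Put $S_r=S(v_{i+1,r})$. Let $A_r$ be a subgradient of $g_a$ at $b\alpha S_r$, chosen as a function of $g_a$ and $S_r$. Consider three events.

(E1) $g_a(aR_i)\le t+2\delta a$.

(E2) $g_a(b\alpha S_r)\ge t$ for some $r\le q$.

(E3) For every $r$, we have $|\langle A_r,B\rangle|\le\delta$ whenever $B$ is $P_{i+1}-\alpha S_r$, or $R_m$ with $m\ge i$, or $P_m$ with $m>i+1$.

To bound the failure probability of (E1), combine the lift of $h$, the second-order cone describing $\psi$, and the linear constraints on $\lambda_0,\dots,\lambda_{i-1}$. This gives a set $\mathcal C$ with a $(d,N+O(n^2))$-lift such that

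$$\{S:g_a(b\alpha S)\le t\}\ \subset\ \mathcal C\ \subset\ \{S:g_a(b\alpha S)\le t+\delta a\}.$$

The slack $\delta a$ allows for infima that are not attained. By (10), Lemma 1 applies to $\Xi=aR_i/(b\alpha)$. So, with probability at least $1-n^{-30}$,

$$g_a(aR_i)\le t+\delta a+Mb\alpha\le t+2\delta a.$$

By the minimality of $t$, (E2) fails with probability at most $0.999^q\le n^{-30}$. Each inequality in (E3) fails with probability at most $n^{-30}$ by (11). There are at most $n^{18}$ pairs $(a,b)$. Hence, with probability at least $1-n^{-3}$, the three events hold for all $i,a,b$. Assume this from now on.

*Step 2: the tail of a minimizer decays geometrically.* Let $\lambda$ minimize $H$ on $\mathcal P_T$. Suppose that $\Lambda_i\ge n^{-6}$ and $\Lambda_{i+1}\ge\Lambda_i/2$ for some $j<i<j+w$. Round $\Lambda_i$ and $\Lambda_{i+1}$ down to grid points $a$ and $b$, which satisfy $0<a/3\le b\le a$.

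Take $r$ from (E2). Use (13), the subgradient inequality at $b\alpha S_r$, and (E3):

$$H(\lambda)\ge t-\delta\Lambda_i+9\delta\sum_{m>i}\Lambda_m-Cn^{-8}\ge t+3.5\,\delta\Lambda_i-Cn^{-8}.$$

On the other hand, (12) and (E1) give $H(\lambda)\le t+2\delta\Lambda_i$. This is impossible, because $\delta\Lambda_i\ge n^{-6.5}/10$.

So $\Lambda_{i+1}\le\max\{\Lambda_i/2,\,n^{-6}\}$ for all these $i$. With $J=j+w-1$, it follows that $\Lambda_{J+1}\le n^{-6}$.

*Step 3: the tail vanishes.* Let $\lambda'$ minimize $H$ on $\mathcal P_J$, chosen as a function of the pieces $0,\dots,J$. Put $A=\nabla\tilde h(z(\lambda))$ and $A'=\nabla\tilde h(z(\lambda'))$.

Moving the mass $\Lambda_{J+1}$ to index $J$ shows that $H(\lambda')-H(\lambda)\le Cn^{-5}$. Smoothness of $\tilde h$ and first-order optimality of $\lambda$ give

$$\|A-A'\|_F^2\le2M^2\big(H(\lambda')-H(\lambda)\big)\le Cn^{-3}.$$

By (11), except with probability $2Tn^{-30}$, the inner products of $A'$ with all $P_m$ and $R_m$, $m>J$, are at most $\delta$ in absolute value. This event does not depend on the choice of $\lambda$. The corresponding inner products of $A$ are then at most $2\delta$ in absolute value. For $m\ge J+2$,

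$$\frac{\partial H}{\partial\lambda_m}-\frac{\partial H}{\partial\lambda_{m-1}}=\langle A,\ P_m+R_m-R_{m-1}\rangle+10\delta\ge4\delta>0 .$$

Optimality forces $\lambda_m=0$. Hence $\lambda\in\mathcal P_{J+1}=\mathcal P_{j+w}$. ∎

#### A.3.4 Completion of the proof

Treat the output $Z$ as one more query, with $h$ the indicator of $\{Z\}$. There are then $k\le cK/\log^2n$ queries, and $kw\le T-1$ because $c$ is much smaller than $c_3$.

Consider an auxiliary run in which the $i$-th query is answered using $f_{iw}$. In that run, the $i$-th query is determined by the pieces $0,\dots,(i-1)w$. By Lemma 2, with probability at least $1-kn^{-2}$, all its answers are correct for $f$. The auxiliary run is then the true run, and $f(Z)=f_{kw}(Z)$.

On this event, suppose that $f(Z)\le f^*+1\le2$. Then some $\lambda\in\mathcal P_{T-1}$ satisfies $\|Z-z(\lambda)\|_F\le3/M$.

Let $\Pi$ be the orthogonal projector onto the span of all $u_{j,r}$. Its rank is at most $sT\le n/2$. For $j<T$,

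$$\langle\Pi,R_j\rangle=-\beta s\,(n-\operatorname{tr}\Pi)\le-15\,sT/n .$$

The matrix $z_T\succeq0$ is independent of $\Pi$ and has mean $I/n$. By Markov's inequality, $\langle\Pi,z_T\rangle\le10\,sT/n$ with probability at least $0.9$. Since $z_j-R_j\preceq I/n+z_T$, we then have $\langle\Pi,z_j\rangle\le-4\,sT/n$ for every $j<T$. Therefore

$$\operatorname{tr}Z_-\ge-\langle\Pi,Z\rangle\ge\frac{4sT}n-\frac{3\sqrt{sT}}M=\frac{sT}n>\eta .$$

The method thus succeeds with probability at most $0.1+kn^{-2}\le\frac14$. ∎

### A.4 Proof of Theorem 2

Let $\bar f$ be $f$ plus the indicator of $\{\operatorname{tr}Z\le1\}$. For $t=1/\gamma$, let $Z_t$ minimize

$$\Psi_t=t\bar f-\log\det,$$

and put $e_t(W)=\Psi_t(W)-\Psi_t(Z_t)$. Apply Proposition 2 with $\zeta=\theta/32$ and $\kappa_0=111\,\theta^{-3}$. Set

$$\sigma=\kappa/\kappa_0\ge1,\qquad\alpha=\sqrt{\sigma/n},\qquad J=\lceil\theta^{-1}\log(48\sigma)\rceil .$$

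Note that $\sigma=\Theta(d)$.

**Properties of $D$.** For positive definite matrices and $b\ge1$:

(D1) If $D(V,U)\le\frac18$, then $U\preceq2V$.

(D2) If $U\preceq bV$, then $D(U,V)\le b^2D(V,U)$.

(D3) If $Z\preceq bV$ or $V\preceq bW$, then $D(Z,W)\le3b\,\big(D(Z,V)+D(V,W)\big)$.

(D4) If $U$ minimizes $\Psi_t$ on a convex set containing $V$, then $D(V,U)\le\Psi_t(V)-\Psi_t(U)$.

The first two are scalar inequalities for the eigenvalues of $V^{-1}U$, and (D4) is first-order optimality.

For (D3), suppose $Z\preceq bV$ and normalize $V=I$. With $E=Z-I$ and $G=W^{-1}-I$,

$$D(Z,W)=\varphi(E)+\varphi(G)+\langle E,G\rangle .$$

The right side is nonnegative for all $E,G\succ-I$. Apply this with $-E/(2b)$, which has spectral norm at most $\frac12$, in place of $E$. Since $\varphi(E)\ge\|E\|_F^2/(2b^2)$, we get

$$\langle E,G\rangle\le2b\,\varphi(G)+\|E\|_F^2/(2b)\le2b\,\varphi(G)+b\,\varphi(E).$$

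This proves the first case. The second follows from $D(Z,W)=D(W^{-1},Z^{-1})$.

**One block step.** Let $W=YY^\top$ be feasible and positive definite. For $Z=\operatorname{sym}(XY^\top)$, the argument of $p$ in Algorithm 1 is $E=Y^{-1}(Z-W)Y^{-\top}$. So the $X$-step has the form (3) with a $(d,n^{O(1)})$-lift.

Let $W^+$ be the new matrix, and let $U$ minimize $\Psi_t$ on the convex set $\{Z:E\in\mathcal K\}$. Proposition 2(ii) gives $W^+\succ0$ and $\Psi_t(W^+)\le\Psi_t(U)+2\zeta$. We claim that if $D(Z_t,W)\le\kappa$, then

$$e_t(W^+)\le(1-\theta)\,e_t(W)+2\zeta,\qquad D(Z_t,W^+)\le36\,\theta^{-3}e_t(W)+3 .\tag{14}$$

Let $V=(1-\theta)W+\theta Z_t$. The corresponding $E$ satisfies $E\succeq-\theta I$ and $\varphi(E)\le\theta\kappa$, so it lies in $\mathcal K$. Hence $e_t(U)\le e_t(V)\le(1-\theta)e_t(W)$, which gives the first inequality.

By (D4), both $D(V,U)$ and $D(V,Z_t)$ are at most $e_t(W)$. Since $Z_t\preceq V/\theta$, (D2) and (D3) give $D(Z_t,U)\le6\theta^{-3}e_t(W)$. Also $D(W^+,U)\le2\zeta\le\frac18$ by (D4). So $U\preceq2W^+$ and $D(U,W^+)\le\frac12$. Another use of (D3) proves the second inequality.

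**Changing the penalty parameter.** Suppose $e_t(W)\le\frac18$, and let $t'=(1+\alpha)t$. Let $\rho_i$ be the eigenvalues of $Z_t^{-1}Z_{t'}$, and put

$$\mathcal J=D(Z_t,Z_{t'})+D(Z_{t'},Z_t)=\sum_i(\rho_i-1)^2/\rho_i .$$

We have $Z_t^{-1}/t\in\partial\bar f(Z_t)$, and likewise for $t'$. Monotonicity of $\partial\bar f$ gives

$$\mathcal J\le\alpha\sum_i(1-\rho_i)\le\alpha\sqrt{n\mathcal J}.$$

Thus $\mathcal J\le\alpha^2n=\sigma$.

By (D4), (D1) and (D2), we have $D(W,Z_t)\le\frac18$, $Z_t\preceq2W$ and $D(Z_t,W)\le\frac12$. Then (D3) gives $D(Z_{t'},W)\le9\sigma\le\kappa$.

The scalar inequality $\log^2\rho\le(\rho-1)^2/\rho$ implies

$$|\log\det(AB^{-1})|\le\sqrt{n\,\big(D(A,B)+D(B,A)\big)} .$$

Since $\Psi_{t'}=(1+\alpha)\Psi_t+\alpha\log\det$, we obtain

$$e_{t'}(W)\le\frac{1+\alpha}8+\alpha\log\det(WZ_t^{-1})+\alpha\log\det(Z_tZ_{t'}^{-1})\le\frac{1+\alpha}8+\sqrt\sigma+\sigma\le3\sigma .$$

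By (14), the two bounds $e_{t'}(W)\le3\sigma$ and $D(Z_{t'},W)\le\kappa$ are preserved by every block step. After $J$ steps,

$$e_{t'}(W)\le3\sigma(1-\theta)^J+2\zeta/\theta\le\tfrac18 .$$

**Start and finish.** The matrix $I/n$ maximizes the determinant on the feasible set, whose diameter is at most $2$. So $e_t(I/n)\le2Lt=\frac18$ at $t=1/(16L)$. By induction, $e_t(W)\le\frac18$ at the end of every stage.

Let $Z^*$ solve (1). Since $(W+Z^*)/2\succeq W/2$,

$$\Psi_t(W)-\tfrac18\le\Psi_t\Big(\frac{W+Z^*}2\Big)\le\Psi_t(W)-\frac t2\big(f(W)-f^*\big)+n\log2 .$$

Hence $f(W)-f^*\le2n/t$, which is at most $\epsilon$ at termination. There are $\lceil\log(32nL/\epsilon)/\log(1+\alpha)\rceil=O(\sqrt{n/d}\,\log(nL/\epsilon))$ stages, each with $J=O(\log2d)$ rounds. ∎
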